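\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\rob}{\Phi^\sharp}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\exend}{\hfill$\triangleleft$}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{The exact duality gap for bounds on extreme events\\ in ODEs and semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
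\maketitle

\begin{small}
\noindent\textbf{Abstract.} We determine the best upper bound that differentiable auxiliary functions can give on the largest value of an observable along trajectories of a dynamical system. This bound is known to be sharp for ordinary differential equations (ODEs) on compact domains and finite time intervals, and it is known not to be sharp in general. We show that it equals the largest value that can be reached under arbitrarily weak perturbations of the dynamics, and we give a necessary and sufficient condition for auxiliary functions to exist. Both statements hold for locally Lipschitz ODEs on arbitrary domains, and for semilinear partial differential equations (PDEs) on open domains in Hilbert space. The time horizon may be infinite, trajectories may blow up, and no compactness is needed. Several criteria for sharpness follow. In particular, bounds are sharp over infinite time for every event that exceeds the maximum on a global attractor. Global auxiliary functions give sharp bounds on the fractional enstrophy of the Burgers equation for every diffusion exponent in $(\frac12,1]$, which answers a question of Fantuzzi and Goluskin. Two linear examples exhibit gaps that are specific to PDEs.
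\end{small}

\section{Introduction}

Many questions about nonlinear dynamics ask how large some quantity can become. The peak enstrophy of a fluid flow is one example, and the closest approach of a system to an unsafe state is another. In each case one seeks the supremum $\Phi^*$ of an observable $\Phi$ over all trajectories that leave a given initial set. Individual trajectories give only lower bounds on $\Phi^*$. Upper bounds follow from \emph{auxiliary functions}, which dominate $\Phi$ and do not increase along trajectories. Finding the best such bound, which we call $\lambda^*$, is a convex problem.

Fantuzzi and Goluskin~\cite{FG} studied this problem for ordinary and partial differential equations (ODEs and PDEs). Their Theorem~2.1, which they attribute to Lewis and Vinter~\cite{LV} and reprove by mollification, is the strong duality statement $\lambda^*=\Phi^*$. It concerns locally Lipschitz ODEs with a finite time horizon, a compact initial set and a compact domain, near which trajectories exist beyond the horizon. They showed by example that $\lambda^*>\Phi^*$ can occur otherwise, and they asked for a better characterization of the systems with strong duality. They also raised three specific questions. Does strong duality hold over infinite time if trajectories are Lipschitz functions of their initial conditions? When do auxiliary functions exist for PDEs? Are optimal bounds sharp for the fractional Burgers equation?

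Related work has mostly addressed formulations in terms of occupation measures~\cite{MHS}. For polynomial ODEs on an infinite horizon, Sehnalov\'a and Korda~\cite{SK} recover $\Phi^*$ by bisection over a family of discounted reachability problems. This replaces the convex problem above, so it does not give $\lambda^*$. For PDEs on finite time intervals, measure relaxations are exact for quasi-dissipative equations~\cite{CHMS} and reaction--diffusion equations~\cite{LFFHK}. Closest to our work are converse theorems for barrier functions in finite dimensions. These produce time-dependent barriers for safe systems~\cite{MS}, and smooth strict barriers for systems that remain safe under small perturbations~\cite{Ratschan,MG}.

Here we compute $\lambda^*$ exactly, whether or not duality is strong. It equals a robust maximum $\rob$, taken over trajectories that are interrupted by jumps of arbitrarily small weighted total size. Auxiliary functions exist precisely when the robust maximum from each single point is finite. For ODEs this formula is a relative of the theorems in~\cite{Ratschan,MG}, and we reduce it to one in which only the initial condition is perturbed. For PDEs that reduction is false, but the formula itself survives. It contains Theorem~2.1 of~\cite{FG} and leads to answers to all three questions.

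The link between chains of summable jumps and Lipschitz Lyapunov functions is due to Easton~\cite{Easton} and Fathi and Pageault~\cite{FP}; see~\cite{ABC} for flows. State-dependent tolerances were used by Hurley~\cite{Hurley}. The main difficulty is to pass from Lipschitz functions, which are also what converse Lyapunov theorems such as~\cite{MW} provide in infinite dimensions, to differentiable ones. Mollification is unavailable, trajectories have unbounded speed near every point, and the functions we must smooth need not be uniformly continuous on bounded sets. We prove a smoothing result that allows for all of this.

Section~\ref{s:main} describes the setting and establishes the formula for $\lambda^*$. Section~\ref{s:sharp} derives criteria for sharpness and gives examples and counterexamples. Section~\ref{s:concl} lists what remains open, and the smoothing result is proved in Appendix~\ref{s:smooth}.

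\section{Optimal bounds from auxiliary functions}
\label{s:main}

Let $\X$ and $\Y$ be separable real Hilbert spaces, with $\X$ continuously embedded in $\Y$. We consider mild solutions in $\X$ of
\begin{equation}
\label{e:system}
\dot x = Ax+N(t,x)
\end{equation}
under two standing assumptions:
\begin{enumerate}[({H}.1)]
\item $A$ generates a strongly continuous semigroup on $\Y$, which restricts to a strongly continuous contraction semigroup on $\X$. For some $\gamma\in[0,1)$ it satisfies $\|e^{\tau A}\|_{\Y\to\X}\le C\tau^{-\gamma}$ when $0<\tau\le1$.
\item $N:\R\times\X\to\Y$ is locally Lipschitz.
\end{enumerate}
Every locally Lipschitz ODE is included, with $\X=\Y=\R^n$ and $A=0$. The case $\X=\Y$, $\gamma=0$ covers semilinear transport and wave equations, while $\gamma>0$ covers parabolic equations whose nonlinearities contain derivatives.

Points of the Hilbert space $E=\R\times\X$ are written $p=(t,x)$, with norm $|p|$. The point reached from $p$ after time $\tau\ge0$ is $\varphi_\tau p$. We use the usual consequences of the contraction principle~\cite{Henry,Pazy}. Each $p$ has a unique maximal forward trajectory, defined on a half-open interval. If it is defined on $[0,\sigma]$, then the trajectories of nearby points are too, and they are Lipschitz in their starting point uniformly on $[0,\sigma]$. If $N$ is Lipschitz on bounded sets, solutions that stay bounded exist for all time.

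\subsection{Auxiliary functions and chains}

Fix a time interval $\T=[t_0,T]$ with $T>t_0$, or $\T=[t_0,\infty)$, in which case $T=\infty$. Let $M=\T\times\X$. Subsets of $M$ are called open if they are open relative to $M$. Given a continuous $\Phi:E\to\R$ and any nonempty $X_0\subset\X$, put $P_0=\{t_0\}\times X_0$ and
\[
\Phi^*=\Phi^*_T:=\sup\{\Phi(\varphi_\tau p):\ p\in P_0,\ \varphi_\tau p\text{ exists and lies in }M\}.
\]
Let $\Omega\subset M$ be any set that contains all of these points $\varphi_\tau p$. An \emph{arc} is a compact piece of a trajectory. A function on a set $O\subset M$ is \emph{monotone} if it is nonincreasing along every arc in $O$. It belongs to $C^1(O)$ if it extends to a continuously Fr\'echet differentiable function on a neighborhood of $O$ in $E$. By partitions of unity, local extensions suffice.

Following~\cite{FG}, the class $\V(\Omega)$ of auxiliary functions consists of all $V$ that are $C^1$ near $\Omega$ and satisfy
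\begin{equation}
\label{e:conditions}
\Lie V(p):=\limsup_{\tau\downarrow0}\frac{V(\varphi_\tau p)-V(p)}{\tau}\le0
\quad\text{and}\quad V(p)\ge\Phi(p)\qquad\text{for }p\in\Omega.
\end{equation}
They are called \emph{global} if $\Omega=M$. Wherever the trajectory is differentiable, and so everywhere for ODEs, $\Lie V=\partial_tV+\langle\nabla_xV,Ax+N\rangle$. The upper limit is needed for unbounded $A$, when even $V=\|x\|^2$ may have no finite derivative along trajectories.\footnote{At $t=T$ the difference quotient looks past the horizon. For ODEs we impose $\Lie V\le0$ there also, as in~\cite{FG}; for a monotone $C^1$ function on an open set this holds by continuity of $\Lie V$. In infinite dimensions we impose it only for $t<T$.} A continuous function of one variable with nonpositive upper right derivative is nonincreasing, so every $V\in\V(\Omega)$ is monotone on $\Omega$. Therefore
\begin{equation}
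\label{e:weak}
\Phi^*\le\lambda^*:=\inf_{V\in\V(\Omega)}\ \sup_{x_0\in X_0}V(t_0,x_0).
\end{equation}

To describe $\lambda^*$ in terms of the dynamics, call $\varepsilon:M\to[0,1]$ a \emph{tolerance} if it is $1$-Lipschitz and positive on $\Omega$, and let $O_\varepsilon=\{\varepsilon>0\}$. A \emph{chain} is a finite sequence $p_0,\dots,p_m$ in $O_\varepsilon$ in which each step is one of two kinds. It either follows an arc in $O_\varepsilon$ at no cost, or it is a jump that costs $|p_{i+1}-p_i|/\varepsilon(p_i)$. An \emph{$\varepsilon$-chain} is a chain of total cost less than $1$. The \emph{robust maximum} from a set $P\subset\Omega$ is
\begin{equation}
\label{e:robust}
\rob(P):=\inf_{\varepsilon}\ \sup\{\Phi(q):\ q\in\Omega\text{ ends an $\varepsilon$-chain that starts in }P\}.
\end{equation}
We abbreviate $\rob(P_0)$ to $\rob$.

\subsection{Value of the optimal bound}

Our main result identifies the duality gap in~\eqref{e:weak} as $\rob-\Phi^*$.

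\begin{theorem}
\label{th:main}
Assume (H.1) and (H.2). Let the time horizon be finite or infinite, and let $X_0$ be arbitrary.
\begin{enumerate}[(i)]
\item Suppose that \eqref{e:system} is an ODE, or that $\Omega$ is open. Then $\V(\Omega)$ is nonempty if and only if
\begin{equation}
\label{e:finite}
\rob(\{p\})<\infty\quad\text{for every }p\in\Omega,
\end{equation}
and in that case
\begin{equation}
\label{e:formula}
\inf_{V\in\V(\Omega)}\ \sup_{x_0\in X_0}V(t_0,x_0)=\rob.
\end{equation}
\item In all remaining cases, \eqref{e:finite} still implies that $\V(\Omega)$ is nonempty, and $\lambda^*\le\rob$ whenever $\V(\Omega)$ is nonempty.
\end{enumerate}
\end{theorem}

Global auxiliary functions always fall under part (i). If $\Phi$ is bounded above on $\Omega$, then $\V(\Omega)$ contains a constant and \eqref{e:finite} need not be checked. The analytical core of the theorem is the next statement, which is proved in Appendix~\ref{s:smooth}.

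\begin{proposition}
\label{p:smooth}
Let $U$ be locally Lipschitz and monotone on an open set $O\subset M$. Then $U$ is a uniform limit on $O$ of monotone functions in $C^1(O)$.
\end{proposition}

We also need to pass between chains and monotone functions.

\begin{lemma}
\label{l:chains}
\begin{enumerate}[(a)]
\item Let $U$ be locally Lipschitz and monotone on an open set $O\supset\Omega$, and let $\delta>0$. There is a tolerance with $O_\varepsilon=O$ such that $U(p_m)\le U(p_0)+\delta$ for all $\varepsilon$-chains.
\item Let $P\subset\Omega$ and $\lambda>\rob(P)$. There are an open set $O\supset\Omega$ and a monotone $C^1$ function $W:O\to[0,1]$ that vanishes near $P$ and equals $1$ on $\Omega\cap\{\Phi\ge\lambda\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call $r\in(0,1]$ admissible at $p\in M$ if the open ball in $M$ with center $p$ and radius $r$ lies in $O$ and $U$ is $(\delta/r)$-Lipschitz on it. Let $\varepsilon(p)$ be the supremum of the admissible radii, or zero if there are none. If $r$ is admissible at $p$ and $|q-p|<r$, then $r-|q-p|$ is admissible at $q$. Hence $\varepsilon$ is $1$-Lipschitz, and it is positive exactly on $O$. A jump of cost $c<1$ raises $U$ by at most $\delta c$, and arcs do not raise it.

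(b) Choose $\varepsilon$ for which the supremum in~\eqref{e:robust} is below $\lambda$, and let $O=O_\varepsilon$. Let $U(q)$ be the smaller of $1$ and the infimum of the costs of chains from $P$ to $q$. Appending an arc shows that $U$ is monotone. Appending a jump gives $U(q)\le U(p)+|q-p|/\varepsilon(p)$, so $U$ is locally Lipschitz. Moreover, $U=0$ on $P$ and $U=1$ on $\Omega\cap\{\Phi\ge\lambda\}$. Approximate $U$ to within $\frac15$ by Proposition~\ref{p:smooth}, then compose with a smooth nondecreasing function that is $0$ below $\frac14$ and $1$ above $\frac34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show, for arbitrary $\Omega$, that \eqref{e:finite} yields an auxiliary function. Apply Lemma~\ref{l:chains}(b) to each point of $\Omega$. By separability we obtain countably many levels $\lambda_j$ and functions $W_j:O_j\to[0,1]$, where $W_j$ vanishes on an open set $D_j$ and the $D_j$ cover $\Omega$. Raising a level preserves the conclusion of the lemma, so we may assume $\lambda_1\le\lambda_2\le\cdots$. On $D_j\cap O_1\cap\dots\cap O_j$ define
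\[
V=\lambda_1+\sum_{i<j}(\lambda_{i+1}-\lambda_i)\,W_1\cdots W_i.
\]
These open sets cover $\Omega$, and the definitions agree on overlaps because $W_j=0$ on $D_j$. Products of nonnegative monotone functions are monotone, so $V$ is monotone and $C^1$. If $p\in\Omega\cap D_j$, then $W_j(p)=0$ forces $\Phi(p)<\lambda_j$. Let $i\le j$ be the least index with $\Phi(p)<\lambda_i$. Then $W_1(p)=\dots=W_{i-1}(p)=1$, so $V(p)\ge\lambda_i>\Phi(p)$. Thus $V\in\V(\Omega)$.

Next, still for arbitrary $\Omega$, let $V_0\in\V(\Omega)$ and $\lambda>\rob$. Take $W$ from Lemma~\ref{l:chains}(b) with $P=P_0$, and set
\[
V=\lambda+W\log\big(1+e^{V_0-\lambda}\big).
\]
Then $V\ge\lambda$, and $V\ge V_0\ge\Phi$ on $\Omega\cap\{\Phi\ge\lambda\}$. The function $s\mapsto\log(1+e^s)$ is positive, increasing and $1$-Lipschitz. Hence, for $p\in\Omega$ with $t<T$ and for small $\tau$,
\[
V(\varphi_\tau p)-V(p)\le\max\{0,\,V_0(\varphi_\tau p)-V_0(p)\},
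\]
which gives $\Lie V(p)\le0$. For ODEs the product rule gives the same at $t=T$. So $V\in\V(\Omega)$, and $V=\lambda$ on $P_0$. This proves $\lambda^*\le\rob$ and completes part (ii).

For part (i), let $V\in\V(\Omega)$ and $\delta>0$, and put $U=V+\delta e^{t_0-t}$. If $\Omega$ is open, then $U$ is monotone on $O=\Omega$. For an ODE, $\Lie U$ is continuous and is negative on $\Omega$, so $U$ is monotone on some open $O\supset\Omega$. In both cases $U\ge\Phi$ on $\Omega$, and Lemma~\ref{l:chains}(a) gives $\rob(P)\le\sup_PV+2\delta$ for every $P\subset\Omega$. Taking $P=\{p\}$ proves~\eqref{e:finite}, and taking $P=P_0$ proves $\rob\le\lambda^*$.
\end{proof}

\section{Criteria for sharp bounds}
\label{s:sharp}

By Theorem~\ref{th:main}, sharpness can be decided by estimating $\rob$. We do so first for ODEs, and then for general systems with finite and infinite horizons.

\subsection{ODEs with any time horizon}

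Because an ODE can be solved backward in time, all jumps can be traded for one perturbation of the initial condition. Let $X_r=\{x:\dist(x,X_0)\le r\}$, and let $m(r)$ be the value of $\Phi^*$ when $X_r$ replaces $X_0$. The function $m$ is nondecreasing, with $m(0)=\Phi^*$. Its limit $m(0+)$ is akin to a maximum over the first prolongation of $X_0$ in the sense of~\cite{AS}.

\begin{theorem}
\label{th:ode}
Let \eqref{e:system} be an ODE, let $X_0$ be compact, and let $\V(\Omega)$ be nonempty. Suppose that for some $r_0>0$ the trajectories from $\{t_0\}\times X_{r_0}$ exist on all of $\T$. Then $\lambda^*\le m(0+)$. If $\Omega$ contains these trajectories for $t\in\T$, then
\[
\lambda^*=m(0+),
\]
so duality is strong if and only if $m$ is continuous at $0$.
\end{theorem}

\begin{proof}
Fix $r\in(0,r_0]$. The set $D$ of points $p\in M$ whose backward trajectory reaches time $t_0$ is open, and the state $y(p)$ at that time is locally Lipschitz on $D$. Let $U=\min\{1,\dist(y,X_0)/r\}$ on $D$, and let $U=1$ elsewhere in $M$. The trajectories from $\{t_0\}\times X_r$ fill a subset of $D$ that is compact over bounded time intervals, hence closed, and $U=1$ outside it. So $U$ is locally Lipschitz on $M$. It is constant along arcs and zero on $P_0$. Lemma~\ref{l:chains}(a) with $\delta=\frac12$ gives $\rob\le m(r)$, and thus $\rob\le m(0+)$.

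Conversely, any tolerance exceeds some $r\in(0,r_0]$ on the compact set $P_0$. Every point of $\{t_0\}\times X_r$ can then be reached by one jump of cost less than $1$. If the ensuing trajectories lie in $\Omega$, they can be followed at no cost, so $\rob\ge m(0+)$. Now apply Theorem~\ref{th:main}.
\end{proof}

Since $(X_r)_s=X_{r+s}$ and $m$ has at most countably many discontinuities, gaps are exceptional. If global auxiliary functions exist at all, they give sharp bounds for the initial set $X_r$ for all but countably many $r\in(0,r_0)$. The counterexample $\dot x=x^2-x^3$, $\Phi=4x(1-x)$, $X_0=[-1,0]$ of~\cite[Example~2.5]{FG} sits at a discontinuity, with $m(0)=0$ and $m(0+)=1$.

Theorem~\ref{th:ode} also answers the question about Lipschitz dependence in~\cite[\S2.3.1]{FG}. Let $\Omega=[t_0,\infty)\times X$ with $X$ and $X_0$ compact, and suppose that solutions starting near $X_0$ are Lipschitz in their initial condition uniformly in time. If $\Phi$ depends only on $x$, it is bounded on $X$ and uniformly continuous near $X$. Then $m(0+)=m(0)$, so duality is strong. Some restriction on the time dependence of $\Phi$ is necessary: for $\dot x=0$, $\Phi=\sin(tx)$, $X_0=\{0\}$ and $X=[-1,1]$, the theorem gives $\lambda^*=1$ although $\Phi^*=0$.

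For PDEs the answer is negative even when $\Phi$ does not depend on time, and the later jumps in~\eqref{e:robust} cannot be dropped.

\begin{example}
\label{ex:late}
On $\X=\Y=L^2(0,1)$ and $\T=[0,\infty)$, consider
\begin{equation}
\label{e:transport}
u_t+u_\xi=\beta(t)\int_0^1u\dd\xi,\qquad u(t,0)=0,
\end{equation}
where $\beta$ is Lipschitz, $\beta=0$ for $t\le1$, and $\beta=e$ for $t\ge2$. Let $\Phi=\min\{1,\|u\|\}$, $X_0=\{0\}$ and $\Omega=M$. Every solution that starts at time $0$ is translated out of the interval and vanishes for $t\ge1$. Solutions are therefore $1$-Lipschitz in their initial data for all time, and $m(0+)=\Phi^*=0$. However, $ce^t(1-e^{-\xi})$ solves~\eqref{e:transport} for $t\ge2$ and every $c$. An arbitrarily small jump at $t=2$ thus leads to $\Phi=1$, so $\lambda^*=\rob=1$.\exend
\end{example}

\subsection{PDEs with finite time horizon}

The next two theorems apply to every system satisfying (H.1) and (H.2), including ODEs. Both rest on one estimate. Call a closed set $\Gamma\subset E$ \emph{trapping} if each trajectory that starts in $\Gamma$ stays there as long as it exists, and at some time meets the interior of $\Gamma$ in $E$.

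\begin{lemma}
\label{l:trap}
If $\Gamma$ is trapping and $P\subset\Gamma\cap\Omega$, then $\rob(P)\le\sup_{\Gamma\cap M}\Phi$.
\end{lemma}

\begin{proof}
Let $\lambda>\sup_{\Gamma\cap M}\Phi$. The set $D\subset E$ of points whose trajectories meet the interior of $\Gamma$ is open in $E$ and contains $\Gamma$. The set $C=(E\setminus D)\cup\{p\in M:\Phi(p)\ge\lambda\}$ is therefore closed and disjoint from $\Gamma$. If $C$ is empty, then $\rob(P)\le\lambda$ trivially. Otherwise define
\[
g(p)=\min\left\{1,\frac{2\dist(p,\Gamma)}{\dist(p,\Gamma)+\dist(p,C)}\right\},\qquad U(p)=\sup_\tau g(\varphi_\tau p),
\]
where $\tau$ ranges over the interval of existence. Then $U$ is monotone, $U=0$ on $\Gamma$, and $U=1$ on a neighborhood of $C$. Near a point of $D$, all trajectories enter $\Gamma$ by a common time $\sigma$, so the supremum can be restricted to $[0,\sigma]$. Since $g$ is Lipschitz near any compact set, $U$ is Lipschitz near that point. Thus $U$ is locally Lipschitz everywhere. Lemma~\ref{l:chains}(a) with $\delta=\frac12$ gives a tolerance for which no $\varepsilon$-chain from $P$ reaches $C$. Hence $\rob(P)\le\lambda$.
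\end{proof}

\begin{theorem}
\label{th:finite}
Let $T<\infty$.
\begin{enumerate}[(i)]
\item If $X_0$ is compact, its trajectories exist on $[t_0,T]$, and $\V(\Omega)$ is nonempty, then $\lambda^*=\Phi^*_T$.
\item If all trajectories of~\eqref{e:system} exist for all forward time, then $\V(\Omega)$ is nonempty, and $\Phi^*_T\le\lambda^*\le\Phi^*_{T'}$ for every $X_0$ and every $T'>T$. In particular, for each $X_0$ duality is strong for all but countably many $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), compactness implies that the trajectories from $P_0$ exist up to a common time $T'>T$. In case (ii), take any $T'>T$. Let $\Gamma$ be the union of $\{t\ge T'\}$ with the closure of the set that these trajectories fill up to time $T'$. It is invariant by continuous dependence, and every trajectory in it reaches $\{t>T'\}$, so it is trapping. The supremum of $\Phi$ over $\Gamma\cap M$ is at most $\Phi^*_{T'}$. In case (i) it equals $\Phi^*_T$, because taking the closure adds no points. In case (ii), the same construction with a single point in place of $P_0$ proves~\eqref{e:finite}. The bounds now follow from Lemma~\ref{l:trap} and Theorem~\ref{th:main}. The last claim holds because $\Phi^*_T$ is nondecreasing in $T$.
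\end{proof}

Theorem~2.1 of~\cite{FG} is the case of part (i) in which $\X=\R^n$ and $\Omega$ is compact. The exceptional horizons in part (ii) do occur, even for a linear contraction semigroup and a bounded initial set.

\begin{example}
\label{ex:horizon}
Consider~\eqref{e:transport} with $\beta=0$, $\T=[0,\frac12]$, $\Omega=M$ and $\Phi=-\|u\|^2$. Let $X_0$ consist of the unit vectors supported in $[0,\frac12]$. At time $T=\frac12$ their trajectories fill the unit sphere of $H=L^2(\frac12,1)$, and $\Phi^*_T=-1$. We claim that the bound $0$ given by $V\equiv0$ is optimal.

Suppose instead that some $V\in\V(M)$ satisfies $V\le-c<0$ on $P_0$. Then $f=\min\{0,V(T,\cdot)\}$ has $f(0)=0$, and $f\le-c$ on the unit sphere of $H$. Stegall's theorem~\cite{Stegall} implies that a continuous function that is bounded above on a closed ball of a Hilbert space attains its maximum after a suitable, arbitrarily small, linear functional is added. So, for some $\ell$ with $\|\ell\|\le c/4$, the function $f+\frac c2\|\cdot\|^2+\ell$ has a maximizer $u$ in the closed unit ball of $H$. Comparison with the origin shows that $\|u\|<1$.

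Choose $0<s<1-\|u\|$ such that $V$ is $L$-Lipschitz within distance $2s$ of $(T,u)$. Let $e_k$ be a unit vector supported in $(1-\frac1k,1)$. After time $\frac1k$, both $u$ and $u+se_k$ evolve into the same state $u_k$, and $u_k\to u$. For large $k$,
\[
V(T,u_k)\le V(T-\tfrac1k,u+se_k)\le V(T,u+se_k)+L/k,
\]
so $\liminf f(u+se_k)\ge f(u)$. Since $e_k\to0$ weakly, $\ell(u+se_k)\to\ell(u)$ and $\|u+se_k\|^2\to\|u\|^2+s^2$. This contradicts maximality, so $\lambda^*=0$.\exend
\end{example}

\subsection{PDEs with infinite time horizon}

For an autonomous system, call a nonempty compact set $\mathcal A\subset\X$ \emph{stable} if solutions that start sufficiently close to it exist for all time and stay in any prescribed neighborhood of it.

\begin{theorem}
\label{th:infinite}
Let $T=\infty$, and let $N$ and $\Phi$ be independent of time. Suppose that $\mathcal A$ is stable, and that every solution along which $\Phi$ is bounded above comes arbitrarily close to $\mathcal A$. If $\V(\Omega)$ is nonempty, then for every $X_0$
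\[
\Phi^*_\infty\le\lambda^*\le\max\Big\{\Phi^*_\infty,\ \max_{\mathcal A}\Phi\Big\}.
\]
Moreover, global auxiliary functions exist if and only if $\Phi$ is bounded above along each individual solution.
\end{theorem}

\begin{proof}
For $\mu>\max_{\mathcal A}\Phi$, let $\Gamma_\mu\subset E$ be the set of points along whose whole forward trajectory $\Phi\le\mu$. It is invariant, and it is closed by continuous dependence. By stability its interior contains the product of $\R$ with a neighborhood of $\mathcal A$, so it is trapping. Lemma~\ref{l:trap} gives $\rob(P)\le\mu$ whenever $P\subset\Gamma_\mu\cap\Omega$. With $P=P_0$ and Theorem~\ref{th:main}, this proves the bound on $\lambda^*$. If $\Phi$ is bounded above along each solution, every point lies in some $\Gamma_\mu$, so \eqref{e:finite} holds. The converse follows from~\eqref{e:conditions}.
\end{proof}

The hypotheses hold when $\mathcal A$ is a compact global attractor. In that case global auxiliary functions exist for every continuous observable, and they bound sharply any event that is at least as extreme as the dynamics on the attractor.

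\begin{example}
\label{ex:burgers}
Consider mean-zero periodic solutions of the fractional Burgers equation, with the fractional enstrophy as observable:
\[
u_t=-uu_\xi-(-\Delta)^\alpha u,\qquad \Phi(u)=\tfrac12\|(-\Delta)^{\alpha/2}u\|_{L^2}^2,\qquad\tfrac12<\alpha\le1.
\]
Let $\X=H^\alpha$ and $\Y=H^{\alpha-1}$ be the mean-zero Sobolev spaces, normed so that $\Phi=\frac12\|u\|_\X^2$. Then (H.1) holds with $\gamma=1/(2\alpha)$. Since $H^\alpha$ is an algebra, $N(u)=-\frac12(u^2)_\xi$ is a bounded quadratic map from $\X$ to $\Y$, so it is Lipschitz on bounded sets.

The norm $\|e^{\tau A}\|_{\Y\to\X}$ is integrable over $(0,\infty)$. Duhamel's formula therefore gives $\sup\|u\|_\X\le\|u_0\|_\X+C\sup\|u\|_\X^2$ on any compact interval of existence, and a continuity argument shows that $\mathcal A=\{0\}$ is stable. The energy identity $\frac{\rm d}{{\rm d}t}\|u\|_{L^2}^2=-4\Phi$ shows that each global solution comes arbitrarily close to $0$ in $\X$, and so is bounded by stability. Finally, for $\alpha>\frac12$, initial data in $H^s$ with $s\ge0$ and $s>\frac32-2\alpha$ produce global solutions in $C([0,\infty);H^s)$~\cite{KNS}, and $s=\alpha$ is allowed.

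By Theorem~\ref{th:infinite}, global auxiliary functions exist and give $\lambda^*=\Phi^*_\infty$ for every initial set, including the noncompact spheres $\{\Phi=\Phi_0\}$. This settles the question of sharpness in~\cite[Example~2.2]{FG}. It also covers $\frac12<\alpha\le\frac34$, where that work provides no auxiliary function.\exend
\end{example}

\begin{example}
Consider the unforced Navier--Stokes equations on the three-dimensional torus, with the enstrophy $\Phi=\frac12\|\nabla u\|_{L^2}^2$. Let $\X$ and $\Y$ be the mean-zero divergence-free fields in $H^1$ and $H^{-1/2}$, so $\gamma=\frac34$. The nonlinearity is a bounded quadratic map from $\X$ to $\Y$ because $H^1\subset L^6$ and $L^{3/2}\subset H^{-1/2}$. As in Example~\ref{ex:burgers}, the origin is stable, and solutions with bounded enstrophy are global and approach it. Hence $\lambda^*=\Phi^*_\infty$ whenever $\V(\Omega)$ is nonempty, for instance when $\Omega=\T\times\{\Phi<b\}$ with $\Phi^*_\infty<b<\infty$. Furthermore, a global auxiliary function exists if and only if no $H^1$ solution blows up.\exend
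\end{example}

\section{Conclusions}
\label{s:concl}

We have shown that optimal auxiliary functions bound the extreme events of a system together with those that arbitrarily weak perturbations can trigger, and nothing more. This determines the duality gap for ODEs on all domains, and for semilinear PDEs on open domains. The gap vanishes for compact initial sets over finite times, and over infinite times for events that exceed the maximum on a global attractor.

Several questions are not resolved here. For PDEs on domains that are not open we have proved only $\lambda^*\le\rob$, although this is the inequality needed for sharpness. Quasilinear equations lie outside our assumptions. Finally, our auxiliary functions are built from trajectories, depend on time, and are not polynomial. They show that sharp bounds exist in Example~\ref{ex:burgers}, but they do not reveal how those bounds scale with $\Phi_0$, nor whether sum-of-squares computations converge over infinite times.

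\appendix
\section{Proof of Proposition~\ref{p:smooth}}
\label{s:smooth}

We approximate $U$ locally by an infimum of paraboloids whose vertices move along approximate trajectories. The corners of this infimum are rounded by a uniformly convex penalty. This is a variant of Lasry--Lions regularization~\cite{LL}, based on the classical duality between uniform convexity and differentiability. The local approximations are then joined through an implicit equation, a device that goes back to Kurzweil~\cite{Kurzweil}. Both steps are arranged so that no derivative along trajectories has to be bounded from below.

\subsection{Construction of the approximation}

Adding a small positive multiple of $e^{t_0-t}$ changes $U$ by a uniformly small amount. We may therefore assume that each point of $O$ has a neighborhood and a constant $\kappa>0$ such that
\begin{equation}
\label{e:strict}
U(\varphi_\sigma p)\le U(p)-\kappa\sigma
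\end{equation}
for all arcs in that neighborhood. The following local statement is proved in Section~\ref{s:local}.

\begin{lemma}
\label{l:local}
For each $p_*\in O$ there is $r>0$ such that the closed ball $B\subset E$ with center $p_*$ and radius $4r$ satisfies $B\cap M\subset O$ and has the following property. For every sufficiently small $\delta>0$ there is $W\in C^1(E)$ such that, for all $p\in B\cap M$:
\begin{enumerate}[(a)]
\item $W(p)\ge U(p)-4\delta$;
\item $W(p)\le U(p)-2\delta$ if $|p-p_*|<r$;
\item if $W(p)<U(p)$, then $|p-p_*|<3r$, and $W(\varphi_\tau p)\le W(p)$ for all small $\tau>0$.
\end{enumerate}
\end{lemma}

Fix $\delta>0$. By separability, choose a sequence of points $p_j$ whose open balls of radii $r_j$ cover $O$, and let $B_j$ be the corresponding balls from Lemma~\ref{l:local}. Take functions $W_j$ with parameters $\delta_j\le\delta$ such that $\delta_j\to0$. For $p\in O$ and $v<U(p)$ define
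\[
\Sigma(p,v)=\sum_{j:\ p\in B_j}\delta_j^{-2}\max\{0,\,v-W_j(p)\}^2.
\]
By (a), the $j$th term vanishes unless $v>U(p)-4\delta_j$. Since $\delta_j\to0$, the sum is locally finite. By (c), the $j$th term also vanishes unless $|p-p_j|<3r_j$, so the restriction $p\in B_j$ creates no singularity. Thus $\Sigma$ is locally the restriction of a $C^1$ function on $E\times\R$.

For fixed $p$, the function $\Sigma(p,\cdot)$ is nondecreasing, has positive derivative wherever it is positive, and vanishes for $v\le U(p)-4\delta$. By (b), it exceeds $1$ when $v$ is close to $U(p)$. So there is a unique $V(p)$ with
\[
\Sigma(p,V(p))=1,\qquad U(p)-4\delta<V(p)<U(p),
\]
and $V\in C^1(O)$ by the implicit function theorem.

To see that $V$ is monotone, fix $p\in O$ with $t<T$. For small $\tau$ we have $\varphi_\tau p\in O$ and $V(p)<U(\varphi_\tau p)$. Each of the finitely many nonzero terms of $\Sigma(p,V(p))$ has $W_j(p)<V(p)<U(p)$. By (c), none of them decreases when $p$ is replaced by $\varphi_\tau p$ with $v=V(p)$ held fixed. Hence $\Sigma(\varphi_\tau p,V(p))\ge1$, which means $V(\varphi_\tau p)\le V(p)$. Therefore $\Lie V\le0$, and $V$ is monotone. Since $\delta$ was arbitrary, Proposition~\ref{p:smooth} follows.

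\subsection{Proof of Lemma~\ref{l:local}}
\label{s:local}

Let $Z=\R\times\Y$, and define
\[
S(\tau)(t,x)=e^{-\tau}(t,e^{\tau A}x),\qquad G(t,x)=(1+t,\,N(t,x)+x).
\]
Subtracting the identity from the linear part of the equation and adding it to the nonlinear part does not change mild solutions, so
\[
\varphi_\tau p=S(\tau)p+\int_0^\tau S(\tau-s)G(\varphi_sp)\dd s.
\]
Here $S$ is a contraction semigroup on $E$, the map $G:E\to Z$ is locally Lipschitz, and $\|S(\tau)\|_{Z\to E}\le k(\tau):=Ce^{-\tau}\max\{1,\tau^{-\gamma}\}$. Our penalty is supplied by the next lemma, proved in Section~\ref{s:penalty}.

\begin{lemma}
\label{l:penalty}
There are $\nu\ge2$ and a function $Q:E\to[0,\infty)$, Lipschitz on bounded sets, with two properties.
\begin{enumerate}[(a)]
\item For $y\in E$ and bounded measurable $f:[0,\tau]\to Z$,
\[
Q\Big(S(\tau)y+\int_0^\tau S(\tau-s)f(s)\dd s\Big)\le Q(y)+\int_0^\tau\|f(s)\|_Z^\nu\dd s.
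\]
\item If $\mathcal C\subset\R\times E$ is nonempty, bounded and convex, and $\eta>0$, then
\[
H(p)=\sup_{(c,b)\in\mathcal C}\{\langle p,b\rangle-c-\eta Q(b)\}
\]
belongs to $C^1(E)$.
\end{enumerate}
\end{lemma}

\paragraph{Choice of the ball.}
Choose $r$, $L$ and $\kappa$ so that $B\cap M\subset O$, the function $U$ is $L$-Lipschitz and satisfies~\eqref{e:strict} on $B\cap M$, and $G$ is $L$-Lipschitz and bounded by $L$ on $B$. Then choose $0<h\le\min\{r,T-t_0\}$ so small that $\omega=\int_0^hk(s)\dd s$ satisfies
\[
L\omega\le\tfrac12,\qquad |S(\tau)p_*-p_*|+(L+1)\omega<r\quad\text{for }0\le\tau\le h.
\]
Any curve of the form
\begin{equation}
\label{e:path}
a(\tau)=S(\tau)a(0)+\int_0^\tau S(\tau-s)g(s)\dd s
\end{equation}
with $\|g\|_Z\le L+1$ then obeys
\begin{equation}
\label{e:stay}
|a(\tau)-p_*|<|a(0)-p_*|+r\qquad\text{for }\tau\le h.
\end{equation}
By the contraction principle in $C([0,h];B)$, trajectories that start within $2r$ of $p_*$ exist for time $h$, stay in $B$, and are $2$-Lipschitz in their starting point.

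We claim that if $a_0\in M$, $|a_0-p_*|<r$, $0\le\sigma\le h$ and $p\in B\cap M$, then
\begin{equation}
\label{e:key}
U(p)\le U(a_0)-\kappa\sigma+4L|p-\varphi_\sigma a_0|.
\end{equation}
Let $\theta$ be the amount by which the time coordinate of $\varphi_\sigma a_0$ exceeds $T$, with $\theta=0$ if it does not. Then $\theta\le\sigma\le r$ and $\theta\le|p-\varphi_\sigma a_0|$. The arc of duration $\sigma$ from $a_0'=a_0-(\theta,0)$ lies in $B\cap M$. Hence
\[
U(p)\le U(a_0')-\kappa\sigma+L|p-\varphi_\sigma a_0'|\le U(a_0)-\kappa\sigma+L|p-\varphi_\sigma a_0|+3L\theta,
\]
which proves~\eqref{e:key}.

\paragraph{Definition of $W$.}
Let $0<\delta\le\min\{1,\kappa h/20\}$ and $\rho=\delta/8$. Choose $K$ so large that
\begin{equation}
\label{e:K}
K\ge16L^2/\delta,\qquad\sqrt{10\delta/K}\le\min\{r,\rho/L\}.
\end{equation}
Choose $\eta>0$ so small that $\eta L^\nu\le\kappa/2$ and that, on $B$, the function $\eta Q$ is at most $\delta$ and is $\delta/(4r)$-Lipschitz.

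A \emph{path} is a curve $a:[0,\sigma]\to B$ of the form~\eqref{e:path}, with $g$ measurable, such that
\[
0\le\sigma\le h,\qquad a(0)\in M,\qquad|a(0)-p_*|<r,\qquad\|g(s)-G(a(s))\|_Z\le\rho.
\]
Its endpoint $\bar a=a(\sigma)$ lies within $2r$ of $p_*$ by~\eqref{e:stay}. To each path we attach the paraboloid
\[
f_a(p)=U(a(0))-\tfrac12\kappa\sigma+K|p-\bar a|^2,
\]
and for $p\in E$ we set
\begin{equation}
\label{e:W}
W(p)=-3\delta+\inf\Big\{\sum_iw_if_{a_i}(p)+\eta Q\Big(\sum_iw_i\bar a_i\Big)\Big\}.
\end{equation}
The infimum is over finite families of paths $a_i$ and weights $w_i\ge0$ that sum to $1$. Let $\mathcal C$ be the convex hull of the pairs $\big(U(a(0))-\frac12\kappa\sigma+K|\bar a|^2,\ \bar a\big)$, which is bounded. Expanding the squares gives $W(p)=-3\delta+K|p|^2-H(2Kp)$, so $W\in C^1(E)$ by Lemma~\ref{l:penalty}(b).

\paragraph{Properties (a) and (b).}
For any path, $\Delta=\max_\tau|a(\tau)-\varphi_\tau a(0)|$ satisfies $\Delta\le\omega(\rho+L\Delta)$, so $\Delta\le\rho/L$. Let $p\in B\cap M$ and $d=|p-\bar a|$. Then~\eqref{e:key} gives
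\[
U(p)\le U(a(0))-\kappa\sigma+4Ld+\tfrac12\delta.
\]
By~\eqref{e:K} we have $4Ld\le\frac12Kd^2+\frac12\delta$, and so
\begin{equation}
\label{e:lower}
f_a(p)\ge U(p)-\delta+\tfrac12\big(\kappa\sigma+Kd^2\big).
\end{equation}
Since $Q\ge0$, this proves (a). If $|p-p_*|<r$, the path of duration zero at $p$ has $f_a(p)=U(p)$, and $\eta Q(p)\le\delta$. This proves (b).

\paragraph{Property (c).}
Suppose $p\in B\cap M$ and $W(p)<U(p)$. Then some path $a'$ has $f_{a'}(p)<U(p)+3\delta$. Suppose a family in~\eqref{e:W} contains a path with $f_{a_i}(p)\ge U(p)+4\delta$. Replacing it by $a'$ lowers the first sum by at least $w_i\delta$. It moves the barycenter $\sum w_i\bar a_i$ by at most $4rw_i$, so it raises the penalty by at most $w_i\delta$. The infimum at $p$ may therefore be restricted to paths with $f_a(p)<U(p)+4\delta$. By~\eqref{e:lower} these have $\kappa\sigma+Kd^2<10\delta$, so
\[
\sigma<h/2,\qquad d<\min\{r,\rho/L\}.
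\]
In particular, $|p-p_*|<3r$.

Take any $\tau\le h/2$ so small that $\varphi_sp$ exists and $|\varphi_sp-p_*|<3r$ for $0\le s\le\tau$. This choice does not depend on the path. Extend each of the remaining paths by
\[
a(\sigma+s)=\varphi_sp+S(s)(\bar a-p)=S(s)\bar a+\int_0^sS(s-s')G(\varphi_{s'}p)\dd s',\qquad0\le s\le\tau.
\]
The extension stays within distance $d<r$ of $\varphi_sp$, so it lies in $B$. Its forcing $G(\varphi_sp)$ differs from $G(a(\sigma+s))$ by at most $Ld\le\rho$. It is thus again a path, which we call $a^\tau$. Because $S$ is contractive,
\[
f_{a^\tau}(\varphi_\tau p)\le f_a(p)-\tfrac12\kappa\tau.
\]
All extensions have the same forcing $G(\varphi_sp)$, so the barycenter of a family evolves under that forcing too. By Lemma~\ref{l:penalty}(a), the penalty rises by at most $\eta L^\nu\tau\le\frac12\kappa\tau$. The extended family therefore has a value at $\varphi_\tau p$ no larger than the value of the original family at $p$. Taking the infimum gives $W(\varphi_\tau p)\le W(p)$, which completes the proof of Lemma~\ref{l:local}.

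\subsection{Proof of Lemma~\ref{l:penalty}}
\label{s:penalty}

Choose $\nu\ge2$ with $\gamma\nu/(\nu-1)<1$. Then $k\in L^{\nu/(\nu-1)}(0,\infty)$, so $Jg=\int_0^\infty S(s)g(s)\dd s$ defines a bounded operator from $L^\nu(0,\infty;Z)$ to $E$. As in minimum-energy control, let
\[
Q(y)=\inf\big\{|z|^\nu+\|g\|_{L^\nu}^\nu:\ y=z+Jg\big\}.
\]
The function $Q^{1/\nu}$ is a quotient norm, and $|y|/(1+\|J\|)\le Q(y)^{1/\nu}\le|y|$. In particular, $Q$ is Lipschitz on bounded sets.

For part (a), let $y=z+Jg$. The argument of $Q$ on the left equals $S(\tau)z+J\tilde g$, where $\tilde g(s)=f(\tau-s)$ for $s<\tau$ and $\tilde g(s)=g(s-\tau)$ for $s>\tau$. The claim follows because $|S(\tau)z|\le|z|$.

For part (b), note that the parallelogram law and $\nu\ge2$ give Clarkson's inequality
\[
\Big|\frac{u+v}2\Big|^\nu+\Big|\frac{u-v}2\Big|^\nu\le\Big(\frac{|u|^2+|v|^2}2\Big)^{\nu/2}\le\frac{|u|^\nu+|v|^\nu}2
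\]
in any Hilbert space. Applying it in $E$, and pointwise in $Z$, to decompositions of $b$ and $b'$ yields
\begin{equation}
\label{e:clarkson}
Q\Big(\frac{b+b'}2\Big)+Q\Big(\frac{b-b'}2\Big)\le\frac{Q(b)+Q(b')}2.
\end{equation}
Let $(c,b)$ and $(c',b')$ come within $\zeta$ of the suprema that define $H(p)$ and $H(p')$, respectively. Test both suprema with the midpoint of these two pairs, add the results, and use~\eqref{e:clarkson}. This gives
\begin{equation}
\label{e:cauchy}
2\eta\,Q\Big(\frac{b-b'}2\Big)\le\tfrac12\langle p-p',b-b'\rangle+2\zeta.
\end{equation}
With $p'=p$, it shows that the second components of all maximizing sequences converge to one limit $b(p)$. With general $p'$ and $\zeta\to0$, it shows that $|b(p)-b(p')|^{\nu-1}\le C|p-p'|$, so $b(\cdot)$ is continuous. Testing each supremum with a maximizing sequence for the other gives
\[
\langle p'-p,b(p)\rangle\le H(p')-H(p)\le\langle p'-p,b(p')\rangle.
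\]
Hence $H$ is Fr\'echet differentiable with continuous gradient $b(\cdot)$.

\end{document}
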